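# THE EXACT COST OF A CERTIFICATE: OPTIMAL COVERAGE FOR PANELS OF LLM JUDGES UNDER A GRADING BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A panel of LLM judges can replace a human grader wherever its error rate can be certified. The ABC panel gives such a certificate by fixed-sequence testing, but its theorem does not say how many grades are accepted. We determine how many can be, including the leading constant. Suppose that $n$ prompts have been judged and that a fraction $b$ may be sent to humans. We give a procedure that keeps ABC's finite-sample guarantee and competes in coverage with every panel in a class, without monotonicity or margin conditions. A matching bound holds at each distribution for all valid procedures, however they choose and use their human grades. Our procedure attains this bound when the best rule is unique. With randomized panels, it comes arbitrarily close even when several rules tie. Finally, we show that no procedure that fits a panel and certifies its threshold on a split of predetermined sizes has this optimality property, whichever test it uses.

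## 1 INTRODUCTION

LLM judges are cheap and sometimes wrong, while human graders are trusted and expensive. Selective evaluation uses both: confident automatic grades are accepted, and the others go to a person. The ABC panel (Anonymous, 2026) fits a linear score to several judges and then tests a sequence of thresholds on held-out prompts. Its main theorem bounds by $\delta$ the probability of deploying a threshold whose error rate exceeds $\varepsilon$. Its authors note that this gives no lower bound on coverage, the share of grades accepted.

Consider Dana, who has judge scores for many prompts and can pay for human grades on a tenth of them. A system that accepts nothing would satisfy the ABC theorem. Dana needs a stronger promise:

> *With 95% confidence, at most 15% of the accepted grades are wrong. To first order, no system with this guarantee and this budget accepts more.*

Three obstacles stand in her way. First, the best panel is unknown, and grades spent finding it are unavailable for a held-out test. Second, prompts are not equally informative, so she must decide which ones to have graded. Third, several panels may be equally good and yet differ in how hard they are to certify.

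We address these obstacles in three steps. Step P (Pilot) measures how well a small sample has located the best rule. It uses this measurement to set the training size, and it chooses the grading probabilities. Step R (Refine) builds a menu of rules. Step C (Certify) tests the menu in a fixed sequence.

The guarantee remains valid in finite samples, conditionally on the training data, and with dependent responses within a prompt (Theorem 1). Our main result is that the coverage is optimal (Theorem 2). In its simplest form, it states that for $y>0$,

$$
\mathbb P\big\{\sqrt n\,(\text{best safe coverage}-\text{deployed coverage})\le y\big\}\longrightarrow \Phi\Big(\frac{y}{\lambda\sigma}-z\Big),\qquad z=\Phi^{-1}(1-\delta),
$$

and that no valid procedure has a larger limit. Here $\lambda$ is the slope of the trade-off between coverage and error, and $\sigma$ is an explicit function of the budget and the optimal rules. The formula contains no penalty for the number of judges, features or thresholds searched. Theorem 3 shows that a better test alone cannot give ABC this property.

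## 2 RELATED WORK

High-probability control of selective risk was developed by Geifman & El-Yaniv (2017) and in Learn then Test (Angelopoulos et al., 2025). Jung et al. (2025), Gan et al. (2026) and Anonymous (2026) apply it to LLM judges. The closest guarantees on what a certified rule achieves are rate bounds. Yu & Liu (2026) compete with the rules in a grid of size $L$ whose risk margin is of order $\sqrt{\log(L/\delta)/n}$. Rigollet & Tong (2011) and Rava & Gang (2026) prove oracle inequalities under Neyman–Pearson constraints. Those bounds are nonasymptotic. Ours is asymptotic, but it identifies the optimal constant and limit law at each distribution.

For a single bounded mean, finite-sample validity is compatible with Gaussian efficiency. Vlassis & Thomas (2026) proved that the statistic of Gaffke (2005) is a p-value, and Ming et al. (2026) proved its efficiency. Martinez-Taboada & Ramdas (2026) obtain efficiency by betting. We use Gaffke's p-value unchanged.

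Our grading scheme combines Neyman (1934) allocation with the augmented estimator of Robins et al. (1994), as in active inference (Zrnic & Candès, 2024). Xu et al. (2024) and Einbinder et al. (2024) use such estimators for risk control. Our treatment of adaptive designs follows the approach of Armstrong (2022), who bounds the efficiency of adaptive experiments.

Several other ingredients are borrowed. Setting a sample size from a pilot goes back to Stein (1945). Controlling excess risk by the diameter of the near-optimal set is standard (Koltchinskii, 2006). Testing along an empirical frontier is Pareto testing (Laufer-Goldshtein et al., 2023). The example behind Theorem 3 uses the averaging method of Antos & Lugosi (1998), and it reflects the fact that agnostic learning rates can be arbitrarily close to $n^{-1/2}$ (Hanneke & Moran, 2026).

To our knowledge, the optimal coverage law over a class of rules and all grading designs is new. So are its attainment under a finite-sample certificate and the separation from predetermined splits.

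## 3 THE OPTIMAL CERTIFICATE

### 3.1 OVERVIEW

Prompts $O_i=(X_i,Y_i)$, $i\le n$, are i.i.d. from $P$. Each has at most $K$ responses, which may be arbitrarily dependent. The Euclidean vector $X$ records the number of responses, their judge scores and their surface features. The vector $Y$ holds their binary human grades. We write $Ph=\mathbb E_Ph(O)$, and fix $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$ and $b\in(0,1]$.

A *rule* $f$ uses $X$ to accept and grade some responses. Let $A_f$ be the number accepted and $E_f$ the number accepted with a wrong grade, both divided by $K$. For a randomized rule, these counts are averaged over the randomization. Define

$$
W_f=E_f-\varepsilon A_f\in[-\varepsilon,1-\varepsilon],\qquad C(f)=PA_f,\qquad \vartheta(f)=PW_f .
$$

The selective risk $PE_f/PA_f$ exceeds $\varepsilon$ exactly when $\vartheta(f)>0$. We call $C(f)$ the coverage. It equals the accepted fraction when every prompt has $K$ responses, and is a fixed multiple of that fraction otherwise.

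A *procedure* sees $X_1,\dots,X_n$ and requests $Y_i$ for at most $bn$ prompts, possibly adaptively and at random. It then deploys a rule $\widehat f$ from a class $\mathcal F$, or abstains, in which case $C=\vartheta=0$. It is *valid* if $\mathbb P\{\vartheta(\widehat f)>0\}\le\delta$ for every $P$ and $n$. ABC works with $b=1$.

**Assumption 1 (class).** For some $\alpha\in(0,1)$ and $c<\infty$, the covering numbers of $\mathcal H=\{A_f,W_f:f\in\mathcal F\}$ satisfy

$$
\sup_Q\log N(u,\mathcal H,L_2(Q))\le c\,u^{-2(1-\alpha)},\qquad 0<u\le1 .\tag{1}
$$

A *panel rule* takes an affine score $\eta$ of the judge scores and surface features, accepts when $|\eta|\ge\tau$, and grades by $\mathbb I\{\eta>0\}$. The class of all panel rules contains every possible output of ABC. Its acceptance and error indicators form VC classes, so (1) holds for every $\alpha$. The class of all finite mixtures of panel rules satisfies (1) for some $\alpha$ (van der Vaart & Wellner, 1996, Theorem 2.6.9). As usual, we take suprema and approximate optimizers to be measurable.

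The *frontier* is

$$
D(u)=\sup\{C(f):f\in\mathcal F,\ \vartheta(f)\le u\},
$$

so $D(0)$ is the best safe coverage. Identify $f$ with $(A_f,W_f)\in L_2(P)^2$, and write $\|\cdot\|$ for the norm of that space. By (1), the closure $\overline{\mathcal F}$ is compact. The *optimal set* is

$$
\mathcal O=\{(A,W)\in\overline{\mathcal F}:PW\le0,\ PA\ge D(0-)\}.
$$

A *design* is a pair of functions of $X$: a prediction $g\in[-\varepsilon,1-\varepsilon]$ and a grading probability $q\le1$ with $\inf q>0$. Draw $R\sim\mathrm{Bernoulli}(q(X))$, independently of $Y$ given $X$. The variable $g+R(W-g)/q$ has mean $PW$ and variance

$$
V(W;g,q)=\operatorname{Var}W+P\big[(1/q-1)(W-g)^2\big].
$$

The constant that governs coverage is

$$
\sigma=\inf_{(A,W)\in\mathcal O}\sigma_b(W),\qquad\text{where}\quad \sigma_b(W)^2=\inf_{(g,q):\,Pq\le b}V(W;g,q).
$$

**Lemma 1.** *Let $\mu=\mathbb E(W\mid X)$ and $s^2=\operatorname{Var}(W\mid X)$. If $P(s>0)>b$, let $\kappa>0$ solve $P\min(1,s/\kappa)=b$. Otherwise let $\kappa=0$. Then*

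$$
\sigma_b(W)^2=\operatorname{Var}\mu+P[s\max(s,\kappa)] .
$$

*In particular, $\sigma_1(W)^2=\operatorname{Var}W$.*

**Assumption 2 (distribution).** Some rule has $\vartheta(f)<0$, we have $\sigma>0$, and at least one of the following holds.

- **(U)** The set $\mathcal O$ is a single point.
- **(M)** The class $\mathcal F$ is closed under finite mixtures.

Condition (U) concerns the rule rather than its parameters, and it requires no rate of separation. Condition (M) places no restriction on $P$.

For example, take the thresholds of one given score with $|\eta|$ atomless. Then (U) holds whenever some threshold has risk below $\varepsilon$ and the best safe coverage is left-continuous in $\varepsilon$. That coverage is monotone in $\varepsilon$, so the second requirement excludes only countably many targets.

### 3.2 STEP P: PILOT

The procedure has a tuning constant $\rho\in(0,1]$. It abstains whenever a required choice is impossible or the next grade would exceed the budget.

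Grade the first $n_0=\lceil\sqrt n\rceil$ prompts. Write $P_0$, $\|\cdot\|_0$, $\operatorname{diam}_0$ and $V_0$ for the empirical quantities on this pilot. With $a=n^{-1/8}$, form the shortlist

$$
\mathcal S=\{f:P_0W_f\le a,\ P_0A_f\ge D_0-a\},\qquad D_0=\sup\{P_0A_f:P_0W_f\le-a\}.
$$

Its diameter measures how much remains to be learned. Set

$$
r=\max\big\{1/\log n,\ \min(\rho,\operatorname{diam}_0\mathcal S)\big\},\qquad \gamma=\tfrac b4\,r^{\alpha/2}.\tag{2}
$$

Fix in advance an enumeration $(g_k,q_k)$ of the designs that are rational-valued step functions built from finitely many rational boxes. Call $k$ *eligible* if

$$
k\le\log n,\qquad \inf q_k\ge\gamma,\qquad P_0q_k\le b-2\gamma .
$$

Choose $\bar f\in\mathcal S$ and an eligible design $(g,q)$ that jointly minimize $V_0(W_{\bar f};g,q)$ to within $1/n$. Among the plausible optima, this favors the one that is cheapest to certify. Keep its neighborhood

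$$
\mathcal G=\{f\in\mathcal S:\|f-\bar f\|_0\le r\}.
$$

### 3.3 STEP R: REFINEMENT

Grade the next $n_1=\lceil\gamma n\rceil$ prompts, and call their empirical law $P_1$. For $l=-n,\dots,n$, let $f_l$ solve

$$
\max\{P_1A_f:f\in\mathcal G,\ P_1W_f\le l/n\}
$$

to within $1/n$, omitting infeasible values of $l$. These rules, in increasing order of $l$, form the menu. They need not share a score, and no starting level has to be chosen.

### 3.4 STEP C: CERTIFICATION

For each of the remaining $n_2$ prompts, draw $R_i\sim\mathrm{Bernoulli}(q(X_i))$ independently, and request $Y_i$ if $R_i=1$. Define

$$
\Psi_{f,i}=g(X_i)+\frac{R_i}{q(X_i)}\{W_f(O_i)-g(X_i)\},\qquad M=\sup_x\Big\{g(x)+\frac{1-\varepsilon-g(x)}{q(x)}\Big\}.
$$

Then $\Psi_{f,i}\le M$, and both $M$ and $|\Psi_{f,i}|$ are at most $1/\inf q$. Gaffke's p-value is

$$
p_f=\mathbb P_e\Big\{Me_0+\sum_i\Psi_{f,i}\,e_i\ge0\Big\},\tag{3}
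$$

where the $e_i$ are independent unit exponentials and the data are held fixed. Test the menu in order, and stop at the first rule with $p_f>\delta$. Deploy the last rule that passed, or abstain if none did.

Let $\mathcal T$ collect the data and choices of Steps P and R.

**Theorem 1 (validity).** *For every $P$, $n$ and $\mathcal F$, the procedure respects the budget and satisfies*

$$
\mathbb P\{\vartheta(\widehat f)>0\mid\mathcal T\}\le\delta .
$$

*The same holds for any other $\mathcal T$-measurable menu and design.*

For $K=1$, deterministic rules and $q\equiv1$, (3) is the exact binomial p-value. The statement then reduces to Theorem 1 of Anonymous (2026).

### 3.5 OPTIMAL COVERAGE

**Theorem 2 (main result).** *Let Assumptions 1 and 2 hold, and let $t,\xi>0$.*

*(a) Every valid procedure $\widetilde f$ satisfies*

$$
\limsup_{n}\ \mathbb P\big\{C(\widetilde f)>D(-t/\sqrt n)\big\}\le\Phi(t/\sigma-z).\tag{4}
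$$

*(b) Under (U), for any fixed $\rho$, our procedure satisfies*

$$
\liminf_{n}\ \mathbb P\big\{C(\widehat f)\ge D(-t/\sqrt n)-\xi/\sqrt n\big\}\ge\Phi(t/\sigma-z).\tag{5}
$$

*(c) Under (M), inequality (5) holds with $\liminf_{\rho\downarrow0}\liminf_n$ on the left. It also holds as written if $\rho=\rho_n$ tends to zero slowly enough, at a rate that may depend on $P$.*

Part (a) applies at the given $P$, even to a procedure tailored to that distribution. It requires only unconditional validity, so it covers procedures that never split their data. The theorem does not require $D$ to be differentiable. When it is, we obtain the form stated in the introduction.

**Corollary 1.** *Suppose also that $D$ has a left derivative $\lambda\in(0,\infty)$ at zero. Under (U), or under (M) with $\rho_n$ as in part (c), for every $y>0$,*

$$
\mathbb P\big\{\sqrt n\,(D(0)-C(\widehat f))\le y\big\}\to\Phi\big(y/(\lambda\sigma)-z\big).
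$$

*No valid procedure has a larger upper limit. Under (M), such a $\lambda$ exists whenever $D(0)<\sup_fC(f)$.*

Ties can lower the cost. If two optimal rules with risk $\varepsilon$ accept disjoint sets of prompts and have equal variance, their even mixture has the same coverage and half the variance.

## 4 COMPARISON WITH THE ABC PANEL

In the next two statements, $b=1$. A *fixed-split procedure* fits a panel score on $m_n$ prompts, where the sequence $m_n$ is chosen in advance. It then deploys a threshold of that score or abstains, and it is valid conditionally on its training data. ABC is such a procedure, and it remains one under any change to its admission test, regression, menu of thresholds or valid p-values.

**Theorem 3 (predetermined splits are suboptimal).**

*(a) Let Assumptions 1 and 2 hold. Along any subsequence with $m_n\ge\nu n$, where $0<\nu<1$, a fixed-split procedure satisfies (4) with $\sigma$ replaced by $\sigma/\sqrt{1-\nu}$.*

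*(b) Let $K=1$, $\varepsilon=0.15$ and $\delta=0.05$, and let $\mathcal F$ be the panel rules with one judge and no surface features. For every fixed-split procedure, there is a distribution satisfying Assumption 2 with (U) at which (5) fails for some $t,\xi>0$.*

A training share that does not vanish loses a constant factor. A share that vanishes on a fixed schedule is too small for some distribution. Equation (2) avoids both problems.

For prompts with several responses, ABC uses a betting test, which incurs a further loss.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Fixed-sequence testing on a menu in $\mathcal F$, with the betting stakes of Anonymous (2026, equation (8)), satisfies (4) with right side $\delta$ for every $t$.*

In the setting of Corollary 1, its coverage shortfall is therefore not $O_P(n^{-1/2})$.

To see what the choice of graded prompts adds, take $K=1$ and a unique deterministic optimum with risk $\varepsilon$ and coverage $c\ge b$. Let $N=bn$ be the number of human grades. Grading only accepted prompts, with $g=0$, gives

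$$
\sigma^2/n\le c^2\varepsilon(1-\varepsilon)/N .
$$

Suppose ABC instead grades $N$ random prompts and keeps five eighths for certification, as in its experiments. By Theorem 3(a), the corresponding quantity is at least $8c\,\varepsilon(1-\varepsilon)/(5N)$. To match our limit law, ABC thus needs at least $8/(5c)$ times as many grades. This factor is about 2.5 at $c=0.65$ and 5.3 at $c=0.3$.

## 5 SCOPE AND LIMITATIONS

Dana's error guarantee holds at every sample size. The optimality of her coverage is asymptotic, at a fixed distribution, class and budget fraction. With ties, one fixed tuning comes close to the bound, while exact attainment uses a distribution-dependent tuning rate. Ties in classes that forbid randomization are not covered.

The constants and the list of designs were chosen for the proofs, and we report no experiments. Optimizing over all panels may be computationally hard. Heuristic optimization or a design fitted by regression preserves Theorem 1, but need not preserve the attainment in Theorem 2.

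# SUPPLEMENTARY MATERIAL

## A TOOLS

We use the Berry–Esseen theorem for independent summands, the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1), and the following three results.

**Fact 1** (Vlassis & Thomas, 2026; see Ming et al., 2026, Theorem 2.1). If $U_1,\dots,U_m$ are independent and nonnegative with means at most one, then $p=\mathbb P_e\{\sum_i(U_i-1)e_i\le e_0\}$ satisfies $\mathbb P(p\le u)\le u$ for all $u\in[0,1]$.

**Fact 2** (van der Vaart & Wellner, 2011, Theorem 2.1). Suppose a uniformly bounded class satisfies (1) and its members have $L_2(P)$ norm at most $r$. Then the empirical law $\mathbb P_m$ of $m$ independent draws satisfies

$$
\mathbb E\sup_h\sqrt m\,|(\mathbb P_m-P)h|\le c'r^\alpha\big(1+r^{\alpha-2}/\sqrt m\big).
$$

The constant depends only on the uniform bound and the constants in (1).

**Fact 3** (Fan, 1953). For a bilinear function on the product of a compact convex set and a convex set, continuous in its first argument, $\min\sup=\sup\min$.

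Up to constants, (1) is preserved by Lipschitz functions of finitely many members and fixed bounded functions. This includes differences, squares and multiplication by a fixed function bounded by one.

Compactness of $\overline{\mathcal F}$ shows that $\mathcal O$ is nonempty and that, for any sequence of rules,

$$
\limsup\vartheta(f_n)\le0\ \text{ and }\ \liminf C(f_n)\ge D(0-)\quad\Longrightarrow\quad\operatorname{dist}(f_n,\mathcal O)\to0.\tag{6}
$$

Under either (U) or (M), $\mathcal O$ is compact and convex. Below, "with high probability" means with probability tending to one.

## B THEORY

### B.1 PROOF OF LEMMA 1 AND A DUAL BOUND

*Proof of Lemma 1.* For each $q$, the best prediction is $g=\mu$, which gives $V=\operatorname{Var}\mu+P[s^2/q]$. Put $q^*=s/\max(s,\kappa)$ on $\{s>0\}$ and $q^*=0$ elsewhere, with the convention $0/0=0$.

The function $q^*$ minimizes $s^2/q+\kappa^2q$ pointwise over $[0,1]$. Also $Pq^*\le b$, with equality if $\kappa>0$. Hence every design with $Pq\le b$ satisfies

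$$
P[s^2/q]\ge P[s^2/q^*]=P[s\max(s,\kappa)].
$$

The probabilities $(1-u)q^*+ub$ approach this value as $u\downarrow0$. ∎

For a bounded $h$ with $Ph=0$, write $h_0=\mathbb E(h\mid X)$, $h_1=h-h_0$ and $v=\mathbb E(h_1^2\mid X)$. Define

$$
I(h)=Ph_0^2+\inf_{c\ge0}\{cb+P(v-c)_+\}.
$$

This quantity will bound the information that any grading strategy can collect in direction $h$.

**Lemma 2.** *Under Assumptions 1 and 2,* $\displaystyle\sup_{I(h)\le1}\ \min_{(A,W)\in\mathcal O}P(hW)\ge\sigma$.

*Proof.* Fix $(A,W)\in\mathcal O$. For $u>0$, the function

$$
h=\mu-P\mu+\mathbb I\{s>u\}(W-\mu)/q^*
$$

is bounded and centered, and it has $v\le\max(s,\kappa)^2$. Take $c=\kappa^2$, and note that $\kappa^2b=P[\kappa\min(s,\kappa)]$. Then

$$
I(h)\le\operatorname{Var}\mu+P[\kappa\min(s,\kappa)+(s^2-\kappa^2)_+]=\sigma_b(W)^2 .
$$

As $u\downarrow0$, we have $P(hW)\to\sigma_b(W)^2$. Since $I$ is homogeneous of degree two, $\sup_{I(h)\le1}P(hW)\ge\sigma_b(W)\ge\sigma$.

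The expression $Ph_0^2+cb+P(v-c)_+$ is jointly convex in $(h,c)$, so $\{I\le1\}$ is convex. Fact 3 now exchanges the minimum and the supremum. ∎

### B.2 PROOF OF THEOREM 1

The budget holds by the abstention convention. Enforcing it in Step C can only cancel a deployment, so we may analyze that step without it.

The pilot determines $n_1$. Given $\mathcal T$, the remaining pairs $(O_i,R_i)$ are therefore i.i.d., and the menu is fixed. If $\vartheta(f)\ge0$, the variables $1-\Psi_{f,i}/M$ are nonnegative with mean at most one. Fact 1 gives $\mathbb P(p_f\le\delta\mid\mathcal T)\le\delta$.

An unsafe rule can be deployed only if the first unsafe rule on the menu passes. That rule is determined by $P$ and $\mathcal T$, which proves the claim. This last step is the fixed-sequence argument (Bauer, 1991). ∎

For the reduction stated after the theorem, suppose $m$ grades are accepted and $k<m$ are wrong. With $q\equiv1$ we have $M=1-\varepsilon$, so (3) equals

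$$
\mathbb P\{\mathrm{Beta}(k+1,m-k)\ge\varepsilon\}=\mathbb P\{\mathrm{Binomial}(m,\varepsilon)\le k\}.
$$

When $k=m$, both p-values equal one.

### B.3 PROOF OF THEOREM 2(a)

Fix $\beta>t/\sigma$. By Lemma 2, there is an $h$ with $I(h)\le1$ and $\beta\min_{\mathcal O}P(hW)>t$. For large $n$, define a probability law $P^{(n)}$ by

$$
\frac{dP^{(n)}}{dP}=\Big(1+\frac{\beta h_0}{\sqrt n}\Big)\Big(1+\frac{\beta h_1}{\sqrt n}\Big).
$$

The first factor changes the law of $X$, and the second changes the law of $Y$ given $X$. The symbols $C$, $\vartheta$ and $D$ continue to refer to $P$.

*Rules with high coverage are unsafe under $P^{(n)}$.* Uniformly in $f$,

$$
P^{(n)}W_f=\vartheta(f)+\beta P(hW_f)/\sqrt n+O(1/n).\tag{7}
$$

We claim that, for large $n$, every $f$ with $C(f)>D(-t/\sqrt n)$ has $P^{(n)}W_f>0$. Otherwise, take counterexamples $f_n$ along a subsequence. By (7) and (6), $\operatorname{dist}(f_n,\mathcal O)\to0$. The definition of $D$ gives $\vartheta(f_n)>-t/\sqrt n$. Then (7) gives $\liminf\sqrt n\,P^{(n)}W_{f_n}>0$, a contradiction.

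Let $B_n$ be the event in (4). It excludes abstention for large $n$, because $D(0-)>0$. By the claim and validity, $B_n$ has probability at most $\delta$ under $P^{(n)}$.

*The information is bounded.* Let $J_1,\dots,J_T$ be the distinct graded prompts, so that $T\le bn$. The selection mechanism is the same under both laws. The likelihood ratio of everything observed is therefore

$$
\prod_{i\le n}\Big(1+\frac{\beta h_0(X_i)}{\sqrt n}\Big)\prod_{j\le T}\Big(1+\frac{\beta h_1(O_{J_j})}{\sqrt n}\Big).
$$

Under $P$, list the terms $h_0(X_i)/\sqrt n$ and then the terms $h_1(O_{J_j})/\sqrt n$, setting the latter to zero after the procedure stops. They form a martingale difference array with increments $O(n^{-1/2})$. For every $c\ge0$, the sum of their conditional variances satisfies

$$
Q_n=Ph_0^2+\frac1n\sum_{j\le T}v(X_{J_j})\le Ph_0^2+cb+\frac1n\sum_{i\le n}(v(X_i)-c)_+ .
$$

The law of large numbers gives $Q_n\le1+o_P(1)$.

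Append $n$ conditionally independent normal observations of variance one, which the procedure ignores. Give them mean zero under $P$ and mean $\beta\sqrt{(1-Q_n)_+/n}$ under $P^{(n)}$. Extend the array by these observations multiplied by $\sqrt{(1-Q_n)_+/n}$.

The total conditional variance is now $\max(Q_n,1)\to_P1$, and Lindeberg's condition holds. Hence the sum $G_n$ of the array converges in law to $N(0,1)$. The sum of the squared original increments differs from $Q_n$ by a martingale with second moment $O(1/n)$. Expanding the logarithm, the enlarged likelihood ratio $L_n$ thus satisfies

$$
\log L_n=\beta G_n-\beta^2/2+o_P(1).
$$

*Conclusion.* For any $k>0$,

$$
\mathbb P(B_n)\le k\delta+\mathbb E[(1-kL_n)\mathbb I_{B_n}]\le k\delta+\mathbb E(1-kL_n)_+ .
$$

Choose $k$ so that $k\exp\{\beta(\beta-z)-\beta^2/2\}=1$. The last expectation converges to $\Phi(\beta-z)-k\Phi(-z)$, and $\Phi(-z)=\delta$. So $\limsup\mathbb P(B_n)\le\Phi(\beta-z)$. Let $\beta\downarrow t/\sigma$. ∎

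### B.4 PROOF OF THEOREM 2(b), (c) AND COROLLARY 1

Define

$$
d_n=\sup\{\operatorname{dist}(f,\mathcal O):\vartheta(f)\le2a,\ C(f)\ge D(-2a)-2a\}.
$$

By (6), $d_n\to0$. We prove (5) in two cases: under (U) with $\rho$ fixed, and under (M) with $\rho_n\to0$ and $\rho_n\ge d_n+1/\log n$. The proof also applies along subsequences. Throughout, $\gamma\ge b/(4\log n)$.

*Step 1: the shortlist.* By Fact 2, the pilot estimates all means $PA_f$ and $PW_f$, and all squared distances, with uniform error $O_P(n^{-1/4})$. Distances therefore have uniform error $O_P(n^{-1/8})$.

With high probability, the errors in the means are at most $a/4$. On that event,

$$
D(-2a)-a/4\le D_0\le D(-a/2)+a/4 .
$$

It follows that

$$
\{f:\vartheta(f)\le a/2,\ C(f)\ge D(-a/2)-a/2\}\subseteq\mathcal S\subseteq\{f:\operatorname{dist}(f,\mathcal O)\le d_n\}.\tag{8}
$$

In particular, $\mathcal O$ lies in the closure of $\mathcal S$. Under (U), (8) gives $\operatorname{diam}_0\mathcal S\to_P0$. In both cases, therefore, $r\to_P0$, $\gamma\to_P0$ and $n_2/n\to_P1$. Since $r\ge1/\log n$, we also have $\sup_{\mathcal G}\|f-\bar f\|\le2r$ with high probability.

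*Step 2: a comparison rule.* We show that, with high probability, $\mathcal G$ contains a rule $f^\circ$ such that

$$
\vartheta(f^\circ)\le-t/\sqrt n,\qquad C(f^\circ)\ge D(-t/\sqrt n)-o(n^{-1/2}).\tag{9}
$$

Under (U), take a rule within $1/n$ of the supremum defining $D(-t/\sqrt n)$. It belongs to $\mathcal S$ by (8), and $\mathcal G=\mathcal S$ with high probability.

Under (M), $D$ is concave and finite near zero. It is thus continuous there, with a finite left derivative $\lambda\ge0$. By (8), some point of $\mathcal O$ is within $d_n$ of $\bar f$. Choose a rule $f'$ within $1/n$ of that point. With $u=n^{-1/4}$, choose $f''$ such that $\vartheta(f'')\le-u$ and $C(f'')\ge D(-u)-1/n$. Set

$$
f^\circ=(1-w)f'+wf'',\qquad w=(t/\sqrt n+1/n)/u .
$$

Then $\vartheta(f^\circ)\le1/n-wu=-t/\sqrt n$, and

$$
C(f^\circ)\ge D(0)-1/n-w\{D(0)-D(-u)\}=D(0)-\lambda t/\sqrt n-o(n^{-1/2}).
$$

This gives (9), and $f^\circ\in\mathcal S$ by (8). Moreover, $\|f^\circ-\bar f\|_0\le d_n+O_P(n^{-1/8})\le\rho_n$ with high probability. This distance is also at most $\operatorname{diam}_0\mathcal S$, so $f^\circ\in\mathcal G$.

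*Step 3: the design and the budget.* Every eligible design belongs to a deterministic list of at most $\log n$ designs with $1/q_k\le4\log n/b$. Apply Fact 2 to each design on the list and sum the bounds. Uniformly over the list and over $f$,

$$
|V_0-V|=O_P(n^{-1/4}\log^2n),\qquad |P_0q_k-Pq_k|=O_P(n^{-1/4}\log n).
$$

Fix $\iota>0$. There are a point $(A,W)\in\mathcal O$ and a fixed index $k$ such that $Pq_k<b$ and $V(W;g_k,q_k)<\sigma^2+\iota$. To find them, take a nearly optimal point and design, and scale its grading probability down slightly. Then approximate both functions in probability by step functions, keeping the grading probability bounded away from zero.

This $k$ is eligible with high probability, because $\gamma\to_P0$. The point $(A,W)$ lies in the closure of $\mathcal S$, and $V(\cdot\,;g_k,q_k)$ is continuous. As $\iota$ is arbitrary,

$$
\widehat\sigma^2:=V(W_{\bar f};g,q)\le\sigma^2+o_P(1).\tag{10}
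$$

The design $g=PW$, $q=b$ shows that $\operatorname{Var}W\ge b\sigma^2$ on $\mathcal O$. Hence also $\widehat\sigma^2\ge\operatorname{Var}W_{\bar f}\ge b\sigma^2-o_P(1)$.

Given $\mathcal T$, the number of requests in Step C is $\mathrm{Binomial}(n_2,Pq)$. The total number of grades is thus at most

$$
n_0+\lceil\gamma n\rceil+n(b-2\gamma)+o_P(n/\log n).
$$

This is below $bn$ with high probability, so the budget forces abstention with vanishing probability.

*Step 4: local fluctuations.* Condition on the pilot, and apply Fact 2 with radius $2r$ to $A_f-A_{\bar f}$ and $W_f-W_{\bar f}$ for $f\in\mathcal G$. The factor $1+r^{\alpha-2}/\sqrt{n_1}$ is bounded, and $r^\alpha=(4\gamma/b)^2$. Therefore

$$
\Delta:=\sup_{f\in\mathcal G}\Big(|(P_1-P)(A_f-A_{\bar f})|+|(P_1-P)(W_f-W_{\bar f})|\Big)=O_P\Big(\frac{\gamma^2}{\sqrt{\gamma n}}\Big)=o_P(n^{-1/2}).
$$

Next, $\gamma(\Psi_f-\Psi_{\bar f})$ is $W_f-W_{\bar f}$ multiplied by $\gamma R/q\in[0,1]$. Let $P_2$ be the empirical law in Step C. Fact 2 gives

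$$
\sqrt{n_2}\,\sup_{f\in\mathcal G}\big|P_2(\Psi_f-\Psi_{\bar f})-\vartheta(f)+\vartheta(\bar f)\big|=O_P(\gamma)=o_P(1).\tag{11}
$$

Applied to squared distances, it also gives

$$
\sup_{f\in\mathcal G}\|\Psi_f-\Psi_{\bar f}\|_{L_2(P_2)}\le\{2r+O_P(n^{-1/4})\}/\gamma=o_P(1).\tag{12}
$$

*Step 5: the menu.* Let $l^\circ=\lceil nP_1W_{f^\circ}\rceil$. For $l\le l^\circ$, we have $P_1W_{f_l}\le P_1W_{f^\circ}+1/n$. For $l\ge l^\circ$, the rule $f^\circ$ is feasible, so $P_1A_{f_l}\ge P_1A_{f^\circ}-1/n$. In both comparisons, the sampling error at $\bar f$ cancels. Thus

$$
\vartheta(f_l)\le-t/\sqrt n+2\Delta+1/n\quad(l\le l^\circ),\qquad C(f_l)\ge C(f^\circ)-2\Delta-1/n\quad(l\ge l^\circ).\tag{13}
$$

By (9) and (13), it remains to show that all rules with $l\le l^\circ$ pass with probability at least $\Phi(t/\sigma-z)-o(1)$.

*Step 6: the tests.* Put

$$
S_f=\frac{M+\sum_i\Psi_{f,i}}{\sqrt{n_2}},\qquad H_f^2=\frac{M^2+\sum_i\Psi_{f,i}^2}{n_2},\qquad Z_n=\frac{\sqrt{n_2}\,\{P_2\Psi_{\bar f}-\vartheta(\bar f)\}}{\widehat\sigma}.
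$$

The summands and $M$ are $O(\log n)$, and $\widehat\sigma$ is bounded away from zero with high probability. The Berry–Esseen theorem, applied given $\mathcal T$, shows that $Z_n$ converges in law to $N(0,1)$. Chebyshev's inequality gives $P_2\Psi_{\bar f}^2=\widehat\sigma^2+\vartheta(\bar f)^2+o_P(1)$.

Combine these facts with (11), (12) and $|\vartheta(f)-\vartheta(\bar f)|\le2r$. Uniformly on $\mathcal G$,

$$
S_f=\sqrt{n_2}\,\vartheta(f)+\widehat\sigma Z_n+o_P(1),\qquad \widehat\sigma-o_P(1)\le H_f\le\widehat\sigma+|\vartheta(f)|+o_P(1).
$$

Now apply the Berry–Esseen theorem to the exponentials in (3). For an absolute constant $c'$, and again uniformly,

$$
|p_f-\Phi(S_f/H_f)|\le\frac{c'}{\gamma\sqrt{n_2}\,H_f}=o_P(1).
$$

Fix $z'>z$. With high probability, every $f\in\mathcal G$ with $S_f+z'H_f\le0$ has $p_f\le\delta$. The map $u\mapsto\sqrt{n_2}\,u+z'|u|$ is increasing once $\sqrt{n_2}>z'$. So (13) yields

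$$
\max_{l\le l^\circ}(S_{f_l}+z'H_{f_l})\le-t+\widehat\sigma(Z_n+z')+o_P(1).
$$

By (10), the right side is negative with probability at least $\Phi(t/\sigma-z')-o(1)$. Letting $z'\downarrow z$ proves (5) in both cases.

*The iterated limit.* Suppose the first claim of part (c) fails. Then there are $\rho_k\downarrow0$ and increasing $n_k$ with $\rho_k\ge d_{n_k}+1/\log n_k$, along which the probability in (5) stays a fixed amount below its bound. This contradicts the second case above. ∎

*Proof of Corollary 1.* We have $D(-t/\sqrt n)=D(0)-\lambda t/\sqrt n+o(n^{-1/2})$. Apply (4) with $t>y/\lambda$, and apply (5) with $t<y/\lambda$ and $\xi=(y-\lambda t)/2$. Then let $t\to y/\lambda$.

Under (M), $D$ is concave and nondecreasing. A zero left derivative at zero would make it constant on $[0,\infty)$, which forces $D(0)=\sup_fC(f)$. ∎

### B.5 PROOF OF THEOREM 3

*Part (a).* Repeat Section B.3, but perturb only the $n-m_n$ certification prompts. The laws $P$ and $P^{(n)}$ have the same null sets. Conditional validity therefore still bounds the probability of $B_n$ by $\delta$ when the training prompts come from $P$.

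For $b=1$ we have $I(h)=Ph^2$, so now $Q_n\le1-\nu+o_P(1)$. Pad the conditional variance to $1-\nu$ instead of to one. The same calculation gives the bound $\Phi(\beta\sqrt{1-\nu}-z)$.

*Part (b): a family of distributions.* Fix $1/100\ge c_1\ge c_2\ge\dots>0$. For $\omega\in\{0,1\}^{\mathbb N}$, let $x_\omega=\sum_k2\omega_k3^{-k}$. Let $I_k$ be the interval of length $3^{-k}$ that contains $x_\omega$ in the construction of the Cantor set, with $I_0=[0,1]$. Define

$$
\varphi_\omega(x)=c_k\operatorname{sign}(x-x_\omega)\qquad\text{for }x\in I_{k-1}\setminus I_k .
$$

Under $P_\omega$, the judge's score $X$ is uniform on $[0,4]$, and

$$
P_\omega(Y=1\mid X=x)=\begin{cases}1/4+\varphi_\omega(x),&0\le x\le1,\\ 3/4,&1<x\le3,\\ 1,&3<x\le4.\end{cases}
$$

A panel rule assigns its two grades on opposite rays, either of which may be empty. Up to null sets, this class is closed in $L_2$.

For a rule with acceptance set $B$ and conditional error probability $\mathrm{err}(x)$,

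$$
C(f)-10\,\vartheta(f)=\frac52\int_B\{1/4-\mathrm{err}(x)\}\,dx .
$$

Pointwise maximization gives the maximum

$$
\Lambda_\omega=\frac58+\frac52\int_0^{x_\omega}|\varphi_\omega|\in[0.625,0.65].
$$

It also gives, for every rule,

$$
\Lambda_\omega+10\,\vartheta(f)-C(f)\ge\frac52\int_0^1|\varphi_\omega|\,\big|\mathbb I_B-\mathbb I_{[0,x_\omega]}\big| .\tag{14}
$$

Within the class, the maximizers are exactly the rules that give grade 0 on $[0,x_\omega]$ and grade 1 on $[y,4]$ for some $y\in[1,3]$. Their coverages include all of $[1/2,3/4]$. Hence $D(u)=\Lambda_\omega+10u$ near zero.

A point of $\mathcal O$ must be a maximizer with coverage $\Lambda_\omega$, and this determines $y$. Its $W$ is not constant. So Assumption 2 holds with (U), and $\lambda=10$.

If $\limsup m_n/n>0$, part (a) contradicts (5) at every $P_\omega$, by the calculation in the proof of Corollary 1. We may therefore assume $m_n/n\to0$.

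*Choice of the signal sizes.* Choose increasing $n_k$ such that

$$
\overline m_k:=\max(1,m_{n_1},\dots,m_{n_k})\le16^{-k}n_k .
$$

Set $c_k=1/(100\sqrt{\overline m_k})$ and $\Delta_k=3^{-k}c_k/2$. Then $\sqrt{n_k}\,\Delta_k\to\infty$. Call a rule *$k$-good for $\omega$* if, under $P_\omega$, it has $\vartheta\le0$ and $C\ge\Lambda_\omega-\Delta_k$.

*One score cannot serve two neighboring distributions.* Let $\omega$ and $\omega'$ differ only in coordinate $k$. The functions $\varphi_\omega$ and $\varphi_{\omega'}$ agree outside $I_{k-1}$ and are bounded by $c_k$ inside it. On its middle third, they have magnitude $c_k$ and opposite signs.

Suppose $f$ is $k$-good for $\omega$ and $f'$ is $k$-good for $\omega'$. By (14), each makes the wrong acceptance decision on at most one fifth of that middle third. The symmetric difference of their acceptance sets therefore has length at least $0.6\cdot3^{-k}$.

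On the other hand, each coverage lies within $\Delta_k$ below its optimum, and $|\Lambda_\omega-\Lambda_{\omega'}|\le7.5\,c_k3^{-k}$. The lengths of the two acceptance sets thus differ by at most

$$
4\cdot8\,c_k3^{-k}\le0.32\cdot3^{-k}.
$$

So the sets are not nested, and $f$ and $f'$ cannot be thresholds of the same score.

*The training data cannot separate the two distributions.* Bounding each Bernoulli divergence by the chi-squared divergence gives $\mathrm{KL}(P_\omega\|P_{\omega'})\le6c_k^2$. By Pinsker's inequality, the two training samples at $n=n_k$ are within $0.02$ in total variation.

The score depends only on the training sample and independent randomness. Hence the probabilities of deploying a $k$-good rule under $P_\omega$ and under $P_{\omega'}$ sum to at most $1.02$. For uniformly random $\omega$, this probability has mean at most $0.51$. By Fatou's lemma, its lower limit in $k$ is at most $0.51$ for some $\omega$.

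For that $\omega$, adding the probability of an unsafe deployment gives

$$
\liminf_k\ \mathbb P\{C(\widetilde f_{n_k})\ge D(0)-\Delta_k\}\le0.51+\delta=0.56 .
$$

If (5) held for all $t$ and $\xi$, this probability would tend to one, because $\sqrt{n_k}\,\Delta_k\to\infty$. ∎

### B.6 PROOF OF PROPOSITION 1

In our notation, ABC's test passes $f$ if $\prod_{i\le j}(1-\lambda_iW_f(O_i))\ge1/\delta$ for some $j$. The stakes are predictable, keep every factor positive, and satisfy

$$
0\le\lambda_i\le\Big\{\frac{2\log(1/\delta)}{v_{i-1}\,i\log(1+i)}\Big\}^{1/2},\qquad v_j=\frac{1/4+\sum_{i\le j}(W_f(O_i)-w_{i-1})^2}{j+1}.
$$

Here $w_{i-1}\in[-\varepsilon,1-\varepsilon]$ depends only on earlier prompts.

Condition on the training data. The event in (4) requires the first rule $f$ in the testing order with $C(f)>D(-t/\sqrt n)$ to pass. If $\vartheta(f)\ge0$, the product is a supermartingale, and this has probability at most $\delta$.

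Otherwise $-t/\sqrt n<\vartheta(f)<0$. By (6), $\operatorname{Var}W_f\ge\sigma^2/2$ for large $n$, uniformly over such rules. Each squared term in $v_j$ then lies in $[0,1]$ and has conditional mean at least $\sigma^2/2$. Azuma's inequality, summed over large $j$, and the bound $v_j\ge1/(4j+4)$ for small $j$ give $\sup_j1/v_j=O_P(1)$, uniformly over these rules. Hence

$$
\sum_{i\le n}\lambda_i=O_P\big(\sqrt{n/\log n}\big).
$$

Dividing the product by $\prod_{i\le j}(1-\lambda_i\vartheta(f))$ gives a nonnegative martingale that starts at one. The divisor is at most $\exp(t\sum_i\lambda_i/\sqrt n)=1+o_P(1)$. By Ville's inequality, $f$ passes with probability at most $\delta+o(1)$. ∎
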